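\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\SL}{I_{\mathrm{SL}}}
\newcommand{\IG}{I_{\mathrm{G}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{A Dimension-Free Cumulant Formula for the Entropy of Linear Mixtures under a Spectral Gap and Low-SNR Failure of the Shamai--Laroia Bound}
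\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For i.i.d.\ non-normal real sources with finite entropy and a spectral gap, the divergence from normality of every whitened linear mixture is shown to equal a finite sum of squared cumulants, up to a factor that is bounded uniformly over mixing matrices of all sizes and tends to one as the largest column norm tends to zero. A version with an additive remainder holds for complex and vector sources. As an application, the conjectured Shamai--Laroia lower bound on the information rate is shown to fail at low SNR for the standard PAM, PSK and square QAM inputs, on every finite-length channel with intersymbol interference.
\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_n)^t$ be a vector of i.i.d.\ real sources with zero mean, unit variance and finite differential entropy. Let $\A$ be an $m\times n$ matrix with orthonormal rows; every full-rank mixture takes this form after whitening. The entropy of $Z=\A X$ is measured (in nats) by the \emph{negentropy}
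\begin{equation}
D(Z)=\tfrac m2\log(2\pi e)-h(Z),
\end{equation}
which is the divergence of $Z$ from the standard normal law. The matrix entropy-power inequality (EPI) of Zamir and Feder~\cite{ZF93} then reads
\begin{equation}\label{mepi}
D(\A X)\leq m\,D(X_1).
\end{equation}
Rioul and Zamir~\cite{RZ19} found its equality case (see also~\cite{ACZ22}): each non-normal source must be either absent from the mixture or recoverable from it. Equivalently, its \emph{leverage} $\ell_j=P_{jj}$, a diagonal entry of the projection $\Pm=\A^t\A$, must be $0$ or $1$.

This identifies the least normal mixtures, but does not evaluate the entropy of the others. For that purpose, projection pursuit and blind source separation rely on the approximation~\cite{JS87,Comon94}
\begin{equation}\label{approx}
D(Z)\approx \tfrac1{12}|K_3|^2+\tfrac1{48}|K_4|^2
\end{equation}
where $K_r$ is the cumulant tensor of order $r$ of $Z$. It comes from an Edgeworth expansion of the density, and such expansions of the entropy are rigorous for normalized i.i.d.\ sums in a fixed dimension~\cite{BCG13}. When $m$ grows with $n$, as it does for a filter, $D(Z)$ can be of order $n$, and the density is no longer a small perturbation of the normal one.

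Bounds for more general matrices are known when the sources have a \emph{spectral gap}, that is, satisfy a Poincar\'e inequality
\begin{equation}\label{gap}
\Var g(X_j)\leq c\,\E|\nabla g(X_j)|^2
\end{equation}
for all smooth $g$. This covers log-concave sources~\cite{Bobkov99} and bounded sources with added normal noise~\cite{BGMZ18}. For $m=1$, Artstein \emph{et al.}~\cite{ABBN04} obtained $D(Z)=O(\sum_j\ell_j^2)$; see also~\cite{JB04}. For any $m$, Bubeck and Ganguly~\cite{BG18} proved
\begin{equation}\label{bg}
D(\A X)\leq 2c\,(\ell+n\zeta^2)\,m\,D(X_1)
\end{equation}
where $\ell=\max_j\ell_j$ and $\zeta=\max_{j\neq k}|P_{jk}|$. The right side is always at least of order $m^2/n$. For sums of i.i.d.\ vectors, upper bounds that track the dimension are given in~\cite{EMZ20,Fathi21,Maitre26,DimFree26}.

In this paper, we determine $D(\A X)$ up to constant factors for \emph{every} matrix, and up to a factor $1+O(\sqrt\ell)$ when the leverages are small, under the same hypotheses as~\eqref{bg}. For example, for sources with zero skewness and kurtosis $\kappa_4\neq0$,
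\begin{equation}\label{intro}
\frac1{1+C\sqrt\ell}\leq\frac{D(\A X)}{\frac{\kappa_4^2}{48}\sum_{j,k}P_{jk}^4}\leq 1+C\sqrt\ell
\end{equation}
where $C$ depends only on the source law. It follows that $n$ such sources can be mixed into $m$ outputs with vanishing negentropy if and only if $m=o(n^{3/4})$, whereas~\eqref{bg} requires $m=o(n^{1/2})$. The proof also covers complex and vector sources with a spectral gap, and gives the leading term of the entropic central limit theorem in high dimension. As an application, we show that the Shamai--Laroia expression~\cite{SL96} exceeds the information rate at low SNR for the standard constellations. This answers in the negative a question left open by Carmon and Shamai~\cite{CS15}.

\section{A Cumulant Formula for the Entropy}\label{main}

In this section the sources $X_1,\ldots,X_n$ are independent vectors in $\R^d$, not necessarily of the same law; proper complex sources correspond to $d=2$. They are \emph{white} (zero mean, identity covariance), have finite entropies, and satisfy~\eqref{gap} with a common constant $c\geq1$. The mixture is
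\begin{equation}\label{frame}
Z=\A X=\sum\nolimits_j\A_jX_j,\qquad \sum\nolimits_j\A_j\A_j^t=\I_m,
\end{equation}
where the blocks $\A_j$ are $m\times d$. The leverages are $\ell_j=\|\A_j\|_\op^2$, and $\ell=\max_j\ell_j\leq1$.

We write $|\cdot|$ for the Euclidean norm of a tensor, $\|\Psi\|^2=\E|\Psi|^2$ for a random tensor, and $\kappa_r(\cdot)$ for the cumulant tensor of order $r$. Thus $K_r=\kappa_r(Z)=\sum_j\A_j^{\otimes r}\kappa_r(X_j)$. Put
\begin{equation}
\Sigma_q=\sum_{r=3}^q\frac{|K_r|^2}{2\,r!},\qquad L_q=d\sum_{j=1}^n\ell_j^{\,q}.
\end{equation}
Let $\Delta$ be the sum of the negentropies of the \emph{distinct} source laws, so that $\Delta=D(X_1)$ for i.i.d.\ sources.

\begin{theorem}\label{thm-main}
Under these assumptions, for every integer $q\geq2$,
\begin{align}
\sqrt{D(Z)}&\geq(1+C\sqrt\ell)^{-1}\sqrt{\Sigma_q}\label{lower}\\
\sqrt{D(Z)}&\leq(1+C\sqrt\ell)\sqrt{\Sigma_q}+C\sqrt{(1+\Delta)L_q}\label{upper}
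\end{align}
where $C$ depends only on $q$ and $c$.
\end{theorem}

The proof has three ingredients: (a)~projection onto functions of few sources, combined with~\eqref{gap}, in the spirit of~\cite{JB04}; (b)~Barbour's cumulant expansion~\cite{Barbour86}, with a remainder controlled by repeated use of~\eqref{gap}, as for Fathi's higher-order Stein kernels~\cite{Fathi21}; (c)~a smoothing inequality (Lemma~\ref{lem-smooth}), which is the main new step. Until the end of the section, $C$ denotes constants that depend only on $q$ and $c$.

\subsection{Pass to Fisher information}\label{A}

We use three standard facts about~\eqref{gap}~\cite[chap.~4]{BGL14}: it implies a finite exponential moment, it passes to products with the same constant, and the constants add under convolution.

Call a source \emph{smooth} if it contains an independent nondegenerate normal summand. For smooth sources, $Z$ has a smooth positive density $f$ and a finite Fisher information matrix $\J(Z)$. The relative score $\xi=Z+\nabla\log f(Z)$ satisfies $\E\,\xi\xi^t=\J(Z)-\I$ and
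\begin{equation}\label{ibp}
\E\langle\xi,\phi(Z)\rangle=\E\bigl[\langle Z,\phi(Z)\rangle-\dv\phi(Z)\bigr]
\end{equation}
for every \emph{test function} $\phi\colon\R^m\to\R^m$. By a test function we mean a polynomial or a smooth function of compact support, possibly tensor-valued.

Whatever the sources, let $X_j(t)=e^{-t}X_j+\sqrt{1-e^{-2t}}\,G_j$ for $t>0$, where the $G_j$ are independent standard normal. These sources are smooth and white, and satisfy~\eqref{gap} with the same~$c$. Their mixture has cumulants $e^{-rt}K_r$ for $r\geq3$. If $\xi(t)$ is its relative score, de Bruijn's identity~\cite{Barron86,Rioul11} gives
\begin{equation}\label{debruijn}
D(Z)=\int_0^\infty\|\xi(t)\|^2\,dt .
\end{equation}
Define $\sigma^2=\sum_{r=3}^q|K_r|^2/(r-1)!$, and let $\sigma(t)$ be the same quantity at time $t$. Then
\begin{equation}\label{sigmaint}
\Sigma_q=\int_0^\infty\sigma(t)^2\,dt .
\end{equation}
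The task is therefore to compare $\|\xi\|$ with $\sigma$. In \S\S\,\ref{B}--\ref{H} the sources are assumed smooth.

\subsection{Decompose along the sources}\label{B}

Let $\E_j$ denote averaging over $X_j$. A square-integrable function of $X$ has the orthogonal Hoeffding decomposition~\cite{ES81}
\begin{equation}
\Psi=\sum_{S}\Psi_S,\qquad\Psi_S=\prod_{j\in S}(1-\E_j)\prod_{j\notin S}\E_j\,\Psi,
\end{equation}
where $S$ runs over the subsets of $\{1,\ldots,n\}$. Put $\Pi_i\Psi=\sum_{|S|=i}\Psi_S$ and $\ell_S=\sum_{j\in S}\ell_j$.

For a test function $\psi$, let $\Psi=\psi(Z)$ and $U=\nabla\psi(Z)$. The gradient of $\Psi$ with respect to $X_j$ is $U\A_j$. By~\eqref{frame} we have $\|U_S\|^2=\sum_j\|U_S\A_j\|^2$, and therefore
\begin{equation}\label{split}
0\leq\|U_S\|^2-\sum_{j\notin S}\|U_S\A_j\|^2\leq\ell_S\|U_S\|^2 .
\end{equation}

\begin{lemma}\label{lem-step}
If $j\notin S$ and $T=S\cup\{j\}$, then
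\begin{align}
\bigl|\,\|U_S\A_j\|-\|\Psi_T\|\,\bigr|&\leq\sqrt{c\,\ell_j}\,\|U_T\|\label{stepP}\\
\|U_S\A_j\|^2&\leq\|\J(X_j)\|_\op\,\|\Psi_T\|^2.\label{stepF}
\end{align}
\end{lemma}
\begin{IEEEproof}
Differentiation in $X_j$ commutes with $\E_i$ for $i\neq j$. Hence, as a function of $X_j$, the component $\Psi_T$ is centered and has gradient $U_S\A_j+U_T\A_j$. The first term does not depend on $X_j$, and the second is centered.

Apply~\eqref{gap} to the centered function $\Psi_T-U_S\A_jX_j$. Its norm is at most $\sqrt c\,\|U_T\A_j\|\leq\sqrt{c\,\ell_j}\,\|U_T\|$. Since $X_j$ is white, $\|U_S\A_jX_j\|=\|U_S\A_j\|$, which gives~\eqref{stepP}.

Integration by parts shows that the mean gradient $U_S\A_j$ is minus the $\E_j$-average of $\Psi_T$ times the score of $X_j$. The Cauchy--Schwarz inequality, applied to each entry of $\Psi_T$, gives~\eqref{stepF}.
\end{IEEEproof}

\subsection{Compare mean derivatives with components}\label{C}

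For normal $Z$, the Hermite expansion gives $\|\phi\|^2=\sum_k|\E\nabla^k\phi|^2/k!$. The next lemma is a substitute for this identity. Here and below, test functions and their derivatives are evaluated at $Z$. Put
\begin{equation}
M(\phi)=\max_{0\leq i\leq q,\ 1\leq k\leq q}\|\Pi_i\nabla^k\phi\| .
\end{equation}

\begin{lemma}\label{lem-pars}
For every test function $\phi$ and $0\leq k\leq q$,
\begin{equation}
\Bigl|\,\frac{|\E\nabla^k\phi|}{\sqrt{k!}}-\|\Pi_k\phi\|\,\Bigr|\leq C\sqrt\ell\,M(\phi).
\end{equation}
\end{lemma}
\begin{IEEEproof}
With the notation of \S\,\ref{B}, let $x^2=\sum_{|S|=i}\sum_{j\notin S}\|U_S\A_j\|^2$. By~\eqref{split},
\begin{equation}
\bigl|\,\|\Pi_iU\|-x\,\bigr|\leq\sqrt{i\ell}\,\|\Pi_iU\| .
\end{equation}
Each set $T$ of size $i+1$ comes from exactly $i+1$ pairs $(S,j)$. Thus~\eqref{stepP} and the triangle inequality give
\begin{equation}
\bigl|\,x-\sqrt{i+1}\,\|\Pi_{i+1}\Psi\|\,\bigr|\leq\sqrt{c(i+1)\ell}\,\|\Pi_{i+1}U\| .
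\end{equation}
Take $\psi=\nabla^{k-i-1}\phi$ for $0\leq i<k$. Then consecutive terms of the sequence $\sqrt{i!}\,\|\Pi_i\nabla^{k-i}\phi\|$, $0\leq i\leq k$, differ by at most $C\sqrt\ell\,M(\phi)$. Its first term is $|\E\nabla^k\phi|$ and its last is $\sqrt{k!}\,\|\Pi_k\phi\|$.
\end{IEEEproof}

\subsection{Expand the score in cumulants}\label{D}

The Appell polynomials $Q_k$ of a random vector $V$ are the symmetric tensors defined, for small $u$, by
\begin{equation}\label{appell}
\frac{e^{\langle u,x\rangle}}{\E\,e^{\langle u,V\rangle}}=\sum_{k\geq0}\frac{\langle Q_k(x),u^{\otimes k}\rangle}{k!}.
\end{equation}
Let $\tau$ be a tensor that is symmetric in its last $k$ indices, and let $g=\tau\cdot Q_k/k!$, with contraction over those indices. Differentiating~\eqref{appell} in $x$ and averaging at $x=V$ gives
\begin{equation}\label{appell1}
\E\nabla^kg(V)=\tau,\qquad\E\nabla^ig(V)=0\quad(i\neq k).
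\end{equation}
Multiplying~\eqref{appell} by $x$ and averaging gives the gradient of the cumulant generating function, so that
\begin{equation}\label{appell2}
\E\,[V\otimes Q_k(V)]=\kappa_{k+1}(V).
\end{equation}

\begin{lemma}\label{lem-exp}
Let $\varepsilon_j^2=\min\{d,\ \tr\J(X_j)-d\}$. For every test function $\phi\colon\R^m\to\R^m$,
\begin{multline}
\Bigl|\,\E\langle\xi,\phi\rangle-\sum_{k=2}^{q-1}\frac{\langle K_{k+1},\E\nabla^k\phi\rangle}{k!}\,\Bigr|\\
\leq C\Bigl(\sum\nolimits_j\varepsilon_j^2\ell_j^{\,q}\Bigr)^{1/2}\|\Pi_1\nabla^{q-1}\phi\| .
\end{multline}
\end{lemma}
\begin{IEEEproof}
Let $g_j(x)=\A_j^t\,\E\,\phi\bigl(\A_jx+\sum_{i\neq j}\A_iX_i\bigr)$. By~\eqref{frame} and~\eqref{ibp},
\begin{equation}\label{sumj}
\E\langle\xi,\phi\rangle=\sum\nolimits_j\E\bigl[\langle X_j,g_j(X_j)\rangle-\dv g_j(X_j)\bigr].
\end{equation}
Using the Appell polynomials of $X_j$, write
\begin{equation}
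g_j=\sum_{k=0}^{q-1}\frac{\E\nabla^kg_j(X_j)\cdot Q_k}{k!}+R_j .
\end{equation}
The terms $k=0,1$ contribute nothing to~\eqref{sumj}, because $X_j$ is white. By~\eqref{appell1} and~\eqref{appell2}, a term $k\geq2$ contributes $\langle\A_j^{\otimes(k+1)}\kappa_{k+1}(X_j),\E\nabla^k\phi\rangle/k!$. Summing over $j$ gives the main term.

By~\eqref{appell1}, the derivatives of $R_j$ of orders $0,\ldots,q-1$ are centered, and the last of them is $\nabla^{q-1}g_j$ minus its mean. Applying~\eqref{gap} $q-1$ times gives
\begin{equation}
\|R_j(X_j)\|\leq c^{(q-1)/2}\,\ell_j^{\,q/2}\,\|(\nabla^{q-1}\phi)_{\{j\}}\| .
\end{equation}
Since $\E\dv R_j=0$, the contribution of $R_j$ to~\eqref{sumj} is $\E\langle X_j,R_j\rangle$. It also equals $\E\langle\xi_j,R_j\rangle$, where $\xi_j$ is the relative score of $X_j$. Its absolute value is therefore at most $\varepsilon_j\|R_j(X_j)\|$. The Cauchy--Schwarz inequality over $j$ concludes the proof.
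\end{IEEEproof}

\subsection{Test against a polynomial}\label{E}

Using the Appell polynomials of $Z$, take
\begin{equation}
\phi=\sum_{k=2}^{q-1}\frac{K_{k+1}\cdot Q_k}{k!}.
\end{equation}
Then $\E\nabla^k\phi=K_{k+1}$ for $2\leq k<q$, and all other mean derivatives vanish. Since $\nabla^{q-1}\phi$ is constant, Lemma~\ref{lem-exp} gives $\E\langle\xi,\phi\rangle=\sigma^2$.

The vector $Z$ inherits~\eqref{gap} from $X$, so that
\begin{equation}
\|\nabla^k\phi\|^2\leq|\E\nabla^k\phi|^2+c\,\|\nabla^{k+1}\phi\|^2 .
\end{equation}
Downward induction from $\nabla^q\phi=0$ gives $M(\phi)\leq C\sigma$. Also $\Pi_k\phi=0$ for $k\geq q$, because $\phi(\A X)$ is a polynomial of degree less than $q$. Lemma~\ref{lem-pars} now yields $\|\phi\|\leq(1+C\sqrt\ell)\,\sigma$, and the Cauchy--Schwarz inequality gives
\begin{equation}
\|\xi\|\geq(1+C\sqrt\ell)^{-1}\sigma .
\end{equation}
Apply this to the sources $X_j(t)$ and integrate by~\eqref{debruijn} and~\eqref{sigmaint}. This proves the lower bound~\eqref{lower}, whether or not the original sources are smooth.

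\subsection{Let the sources smooth one another}\label{F}

The upper bound requires $M(\phi)\leq C\|\phi\|$ for \emph{all} test functions. We could use~\eqref{stepF} alone, but the resulting constant would be a power of the Fisher information, which is infinite for a uniform source. The next lemma uses~\eqref{stepP} as long as $\ell_S$ is small. Fisher information then enters only through
\begin{equation}
\Lambda=1+\max\nolimits_j\,\ell_j^{\,2q}\,\|\J(X_j)\|_\op .
\end{equation}

\begin{lemma}\label{lem-smooth}
For every mixture of smooth sources,
\begin{equation}\label{Jbound}
\|\J(Z)\|_\op\leq C\Lambda .
\end{equation}
Moreover, there is $\ell_0>0$, depending only on $q$ and $c$, such that $\ell\leq\ell_0$ implies, for every test function,
\begin{equation}\label{Mbound}
M(\phi)^2\leq C\Lambda^q\,\|\phi\|^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $p=2q$ and
\begin{equation}
\mathcal E_{\theta,\delta}(\Psi)=\sum_{S:\ \ell_S\leq\delta}\theta^{|S|}\,\|\Psi_S\|^2 .
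\end{equation}
We claim that, for $0<\theta\leq1$ and $0<\delta\leq\theta/(2^{p+4}c)$,
\begin{equation}\label{claim}
\mathcal E_{\theta,\delta}(U)\leq\frac{2^{p+3}\Lambda}{\theta\,\delta^p}\,\mathcal E_{2\theta,\,2\delta+\ell}(\Psi)
\end{equation}
where $\Psi=\psi(Z)$ and $U=\nabla\psi(Z)$.

Introduce the weights $w(S)=\theta^{|S|}(2\delta-\ell_S)_+^p$ and the finite sum $W=\sum_Sw(S)\|U_S\|^2$. By~\eqref{split},
\begin{equation}\label{W1}
W\leq2\delta W+\sum_S\sum_{j\notin S}w(S)\,\|U_S\A_j\|^2 .
\end{equation}
For $T=S\cup\{j\}$ we have $(2\delta-\ell_S)_+\leq(2\delta-\ell_T)_++\ell_j$. Also $w(S)>0$ implies $\ell_T\leq2\delta+\ell$. Hence
\begin{equation}
w(S)\leq\frac{2^p}{\theta}\Bigl(w(T)+\theta^{|T|}\ell_j^{\,p}\,\mathbf 1\{\ell_T\leq2\delta+\ell\}\Bigr).
\end{equation}
With the first term we use $\|U_S\A_j\|^2\leq2\|\Psi_T\|^2+2c\,\ell_j\|U_T\|^2$, which follows from~\eqref{stepP}. With the second we use~\eqref{stepF}. Sum over $T$ and $j\in T$, noting that $|T|\leq2^{|T|}$ and $w(T)\leq\theta^{|T|}\mathbf 1\{\ell_T\leq2\delta\}$. Then~\eqref{W1} becomes
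\begin{multline}
W\leq2\delta\Bigl(1+\frac{2^{p+1}c}{\theta}\Bigr)W\\
+\frac{2^p(2+\Lambda)}{\theta}\,\mathcal E_{2\theta,\,2\delta+\ell}(\Psi).
\end{multline}
The first term on the right is at most $W/2$. Since $W\geq\delta^p\mathcal E_{\theta,\delta}(U)$, this proves~\eqref{claim}.

Take $\theta=1/2$ and the largest allowed $\delta$, and keep only $S=\emptyset$ on the left of~\eqref{claim}. For scalar $\psi$ this gives
\begin{equation}
|\E[\psi\,\nabla\log f]|^2=|\E\nabla\psi|^2\leq C\Lambda\,\|\psi\|^2 .
\end{equation}
Test functions are dense in $L^2(f)$, so~\eqref{Jbound} follows.

For~\eqref{Mbound}, let $\ell_0=1/(q\,6^q\,2^{p+4}c)$, $\theta_i=2^{i-q}$ and $\delta_i=3^iq\ell_0$ for $0\leq i\leq q$. These pairs are allowed in~\eqref{claim}, and $2\delta_i+\ell\leq\delta_{i+1}$. For $k\leq q$, applying~\eqref{claim} $k$ times gives
\begin{equation}
\mathcal E_{\theta_0,\delta_0}(\nabla^k\phi)\leq C\Lambda^k\,\mathcal E_{\theta_k,\delta_k}(\phi)\leq C\Lambda^q\,\|\phi\|^2 .
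\end{equation}
Every $S$ with $|S|\leq q$ has $\ell_S\leq\delta_0$, so it appears on the left with weight at least $2^{-q^2}$.
\end{IEEEproof}

\subsection{Integrate along the flow}\label{G}

Assume that $\ell\leq\ell_0$ and $\Lambda\leq\Lambda_0=1+2^{2q+1}$. Lemmas~\ref{lem-pars} and~\ref{lem-smooth} give, for every test function,
\begin{equation}
\Bigl(\sum_{k<q}\frac{|\E\nabla^k\phi|^2}{k!}\Bigr)^{1/2}\leq(1+C\sqrt\ell)\,\|\phi\| .
\end{equation}
Insert this in Lemma~\ref{lem-exp} by means of the Cauchy--Schwarz inequality, and take the supremum over $\|\phi\|\leq1$:
\begin{equation}\label{xiupper}
\|\xi\|\leq(1+C\sqrt\ell)\,\sigma+C\Bigl(\sum\nolimits_j\varepsilon_j^2\ell_j^{\,q}\Bigr)^{1/2}.
\end{equation}
The Fisher information inequality gives $\J(X_j(t))\preceq e^{-2t}\J(X_j)+(1-e^{-2t})\I\preceq\J(X_j)$. Thus~\eqref{xiupper} applies at every time $t$. Moreover $\J(X_j(t))\preceq(1-e^{-2t})^{-1}\I$, so that $\varepsilon_j(t)^2\leq2d\,e^{-2t}$. The triangle inequality in $L^2(dt)$, with~\eqref{debruijn} and~\eqref{sigmaint}, yields
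\begin{equation}\label{regular}
\sqrt{D(Z)}\leq(1+C\sqrt\ell)\sqrt{\Sigma_q}+C\sqrt{L_q}.
\end{equation}

\subsection{Remove the large leverages}\label{H}

We show that~\eqref{regular} remains true when $\Lambda\leq\Lambda_0$ and $\ell>\ell_0$. Let $\mathcal V\subset\R^m$ be spanned by the columns of the blocks with $\ell_j>\ell_0$. Then $\dim\mathcal V\leq\ell_0^{-q}L_q$.

Let $Z'$ be the projection of $Z$ onto $\mathcal V^\perp$. It is again a mixture of the form~\eqref{frame}. Its leverages are at most $\min(\ell_j,\ell_0)$, and its cumulant tensors are projections of the $K_r$. By \S\,\ref{G}, $D(Z')\leq C(\Sigma_q+L_q)$.

By the chain rule, $D(Z)-D(Z')$ is the mean divergence from the standard normal law of the $\mathcal V$-component of $Z$ given $Z'$. The relative score of this conditional law is the $\mathcal V$-component of $\xi$. The Gaussian logarithmic Sobolev inequality~\cite[chap.~5]{BGL14} bounds such a divergence by half the mean square of the relative score. With~\eqref{Jbound} we obtain
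\begin{equation}
D(Z)-D(Z')\leq\tfrac12\|\J(Z)\|_\op\dim\mathcal V\leq CL_q .
\end{equation}
Since $\ell>\ell_0$, this gives~\eqref{regular} with a larger constant.

\subsection{Reduce to smooth sources}\label{I}

Return to arbitrary sources, and discard those with $\A_j=0$. To each $X_j$ we add normal noise of variance $t_j=\ell_j^{\,q}$. This adds to $Z$ a normal vector $N$ of covariance $\T=\sum_jt_j\A_j\A_j^t$, where $\tr\T\leq L_q$.

For $0<u\leq1$ let $\W_u=(\I+u\T)^{-1/2}$ and $Z_u=\W_u(Z+\sqrt u\,N)$. This is a mixture of the form~\eqref{frame}, with smooth sources and blocks
\begin{equation}
\frac{X_j+\sqrt{ut_j}\,G_j}{\sqrt{1+ut_j}}\quad\text{and}\quad\sqrt{1+ut_j}\;\W_u\A_j .
\end{equation}
The new sources satisfy~\eqref{gap} with the same $c$. As $\W_u\preceq\I$, the new leverages are at most $2\ell_j$, and the new cumulant tensors $\W_u^{\otimes r}K_r$ have norms at most $|K_r|$.

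Let $J^*(t)=\max_j\|\J(X_j+\sqrt t\,G_j)\|_\op$, which is nonincreasing and at most $1/t$. The value of $\Lambda$ for $Z_u$ satisfies
\begin{equation}\label{Lu}
\Lambda_u\leq1+2^{2q+1}\max\nolimits_j\,t_j^2J^*(ut_j).
\end{equation}
At $u=1$ the right side is at most $\Lambda_0$. Hence $\sqrt{D(Z_1)}$ is bounded by the right side of~\eqref{regular}.

It remains to bound the cost of the noise. The matrix $\J(X_j+\sqrt t\,G_j)-(1+t)^{-1}\I$ is positive semidefinite, and by de Bruijn's identity its trace has integral $2D(X_j)$ over $t>0$. Summing over the distinct laws gives $\int_0^1J^*(t)\,dt\leq1+2\Delta$. By monotonicity,
\begin{equation}
t_j^2J^*(ut_j)\leq2\int_0^1t\,J^*(ut)\,dt .
\end{equation}
The right side does not depend on $j$, and its integral over $0<u\leq1$ is at most $2\int_0^1J^*$. Thus $\int_0^1\Lambda_u\,du\leq C(1+\Delta)$. Now $\J(Z+\sqrt u\,N)=\W_u\J(Z_u)\W_u$, so de Bruijn's identity and~\eqref{Jbound} give
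\begin{align}
D(Z)-D(Z_1)&\leq h(Z+N)-h(Z)\notag\\
&=\frac12\int_0^1\tr\bigl(\T\,\J(Z+\sqrt u\,N)\bigr)\,du\notag\\
&\leq C(1+\Delta)L_q .
\end{align}
This proves~\eqref{upper} and completes the proof of Theorem~\ref{thm-main}.

\section{The I.I.D. Case}\label{iid}

Let the sources be real and i.i.d., with zero mean, unit variance, finite entropy and a spectral gap. Write $\kappa_r$ for their cumulants. Then $|K_r|^2=\kappa_r^2\sum_{j,k}P_{jk}^r$, and the remainder in~\eqref{upper} can be absorbed in the main term.

\begin{definition}
The \emph{order} of a non-normal source is the least even integer $q\geq4$ such that $\kappa_q\neq0$.
\end{definition}
\begin{remark}
The order exists. Otherwise $X_1-X_2$, which has an exponential moment, would have the cumulants of a normal variable and so be normal. By Cram\'er's theorem $X_1$ would then be normal.
\end{remark}

\begin{theorem}\label{thm-iid}
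For such sources, non-normal and of order $q$, there is a constant $C$ depending only on their law such that, for every matrix $\A$ with orthonormal rows,
\begin{equation}
\frac{\Sigma_q}{1+C\sqrt\ell}\leq D(\A X)\leq(1+C\sqrt\ell)\,\Sigma_q
\end{equation}
where $\Sigma_q=\sum_{r=3}^q\frac{\kappa_r^2}{2\,r!}\sum_{j,k}P_{jk}^r$.
\end{theorem}
\begin{IEEEproof}
The lower bound is~\eqref{lower}. Since $|P_{jk}|\leq\ell$ and $q$ is even,
\begin{equation}
L_{q+1}\leq\sum_{j,k}|P_{jk}|^{q+1}\leq\ell\sum_{j,k}P_{jk}^q\leq\frac{2\,q!}{\kappa_q^2}\,\ell\,\Sigma_q .
\end{equation}
The same estimate gives $\Sigma_{q+1}\leq(1+C\ell)\Sigma_q$. Now apply~\eqref{upper} with $q+1$ in place of $q$.
\end{IEEEproof}

\begin{remark}
When $\kappa_4\neq0$, Theorem~\ref{thm-iid} is the approximation~\eqref{approx} with a relative error that does not depend on the dimensions; \eqref{intro} is the case $\kappa_3=0$. It also evaluates the deficit $mD(X_1)-D(\A X)$ in the matrix EPI, up to $O(\sqrt\ell\,\Sigma_q)$. This deficit is the entropy term of the extraction contrast in~\cite{RZ19}.
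\end{remark}
\begin{remark}
The spectral gap excludes heavy tails and disconnected supports. We do not know whether a moment condition can replace it in the upper bound.
\end{remark}

We can now describe the \emph{most} normal mixtures, at the opposite end from the equality case of~\eqref{mepi}.

\begin{theorem}\label{thm-max}
Assume in addition that $\kappa_3=0$ and $\kappa_4\neq0$. Let $D_{m,n}$ be the infimum of $D(\A X)$ over $m\times n$ matrices with orthonormal rows. Then, for all $1\leq m\leq n$,
\begin{equation}\label{order}
D_{m,n}\asymp\frac{m^2}{n^2}+\frac{m^4}{n^3}
\end{equation}
with constants depending only on the source law. If $m/n\to0$ and $m/\sqrt n\to\infty$, then $D_{m,n}\sim\kappa_4^2m^4/(48n^3)$, and a Haar-distributed $\A$ has $D(\A X)/D_{m,n}\to1$ in probability.
\end{theorem}
The gain from random weights was found for $m=1$, in Kolmogorov distance, by Klartag and Sodin~\cite{KS12}.
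\begin{IEEEproof}
Let $F=\sum_{j,k}P_{jk}^4$. From $\sum_jP_{jj}=\sum_{j,k}P_{jk}^2=m$ and convexity, $F\geq m^4/n^3$ and $F\geq m^2/n^2$.

For Haar-distributed $\A$, the leverage $\ell_1$ has a beta law, with
\begin{equation}
\E\,\ell_1^{\,k}=\prod_{i=0}^{k-1}\frac{m+2i}{n+2i}\leq\Bigl(\frac{m+2k}{n}\Bigr)^k .
\end{equation}
Given $\ell_1$, the vector $(P_{1k})_{k\neq1}$ is uniform on a sphere of squared radius $\ell_1-\ell_1^2$. The sum of its fourth powers therefore has mean at most $3\,\E\ell_1^2/(n+1)$. Hence
\begin{equation}
\E F\leq\frac{(m+8)^4}{n^3}+\frac{3(m+4)^2}{n^2},
\end{equation}
and~\eqref{intro} gives~\eqref{order}.

In the stated regime, $Fn^3/m^4$ is at least $1$ and has mean $1+o(1)$, so it tends to $1$ in probability. Markov's inequality with $k=\lceil\log n\rceil$ and a union bound show that $\ell\to0$ in probability. By~\eqref{intro}, $D(\A X)\sim\kappa_4^2m^4/(48n^3)$ in probability.

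For the matching lower bound, consider any $\A$. By~\eqref{intro} we may assume that $F=O(m^4/n^3)$. Let $\epsilon=\sqrt{m/n}$. At most $F/\epsilon^4=O(m^2/n)=o(m)$ columns have leverage above~$\epsilon$. Projecting orthogonally to them does not increase $D$, and leaves $m-o(m)$ outputs with $\ell\leq\epsilon$. Then~\eqref{intro} gives $D(\A X)\geq(1-o(1))\kappa_4^2m^4/(48n^3)$.
\end{IEEEproof}

\section{Extension to Sums of Random Vectors}

The constant in Theorem~\ref{thm-main} does not depend on $d$. The leading terms of the fixed-dimension expansion in~\cite{BCG13} therefore remain valid in high dimension.

\begin{theorem}\label{thm-clt}
Let $X_1,\ldots,X_n$ be i.i.d.\ white vectors in $\R^d$ that satisfy~\eqref{gap}, with cumulant tensors $\kappa_r$. Assume that $D(X_1)\leq n^b$ for some $b\geq0$, and let $Z=n^{-1/2}\sum_jX_j$. Then
\begin{equation}
\Bigl|\sqrt{D(Z)}-\frac{|\kappa_3|}{\sqrt{12\,n}}\Bigr|\leq\frac{C\sqrt d}{n}
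\end{equation}
and, if $\kappa_3=0$,
\begin{equation}
\Bigl|\sqrt{D(Z)}-\frac{|\kappa_4|}{\sqrt{48}\;n}\Bigr|\leq\frac{C\sqrt d}{n^{3/2}}
\end{equation}
where $C$ depends only on $b$ and $c$.
\end{theorem}
\begin{IEEEproof}
Let $g=\kappa_{k+1}\cdot Q_k/k!$, with the Appell polynomials of $X_1$. By~\eqref{appell1} and $k$ applications of~\eqref{gap}, $\|g(X_1)\|\leq c^{k/2}|\kappa_{k+1}|$. By~\eqref{appell2},
\begin{equation}
|\kappa_{k+1}|^2/k!=\E\langle X_1,g(X_1)\rangle\leq\sqrt d\,\|g(X_1)\| .
\end{equation}
Hence $|\kappa_{k+1}|\leq k!\,c^{k/2}\sqrt d$.

Apply Theorem~\ref{thm-main} with $\A_j=n^{-1/2}\I_d$ and $q=\lceil b\rceil+4$. Then $\ell=1/n$, $K_r=n^{1-r/2}\kappa_r$ and $(1+\Delta)L_q\leq2d/n^3$. Both estimates follow.
\end{IEEEproof}
In particular, under these hypotheses $D(Z)\leq Cd/n^2$ for symmetric vectors. Product laws with nonzero kurtosis show that this order is optimal in both $d$ and $n$.

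\section{Application to Intersymbol Interference}

Consider the channel
\begin{equation}
Y_k=\sqrt\gamma\sum_{i=0}^{\nu}h_iU_{k-i}+N_k
\end{equation}
with standard white normal noise, and i.i.d.\ inputs $U_k$ uniform on a constellation of unit power. By a \emph{standard constellation} we mean PAM (including BPSK) on a real channel, or square QAM or $M$-PSK with $4\mid M$ on a complex channel with circular noise. We set $d=1$ in the real case and $d=2$ in the complex case.

Let $\mathcal I$ be the information rate. Let $S(\omega)=|\sum_ih_ie^{-\mathrm{j}i\omega}|^2$, and let $r_k$ be the Fourier coefficients of $S$. Normal inputs achieve the rate
\begin{equation}
\IG=\frac d2\int_{-\pi}^{\pi}\log\bigl(1+\gamma S(\omega)\bigr)\frac{d\omega}{2\pi}=\frac d2\log(1+s)
\end{equation}
where $s$ is the output SNR of the unbiased MMSE decision-feedback equalizer.

\begin{definition}[Shamai--Laroia expression~\cite{SL96}]
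$\SL=I(U_0;\sqrt s\,U_0+N_0)$ is the rate of the constellation on the memoryless channel that has the same Gaussian rate $\IG$.
\end{definition}

Shamai and Laroia conjectured that $\SL$ is a lower bound on the mutual information at the equalizer output, and hence that
\begin{equation}\label{slc}
\mathcal I\geq\SL .
\end{equation}
Using scalar low-SNR expansions, Carmon and Shamai~\cite{CS15} disproved the first statement, and found a counterexample to~\eqref{slc} with a highly skewed input. They proved~\eqref{slc} at sufficiently high SNR, and asked whether it holds at all SNRs for inputs such as PSK and QAM. Simulations support this, and no counterexample with a symmetric input was known~\cite{CSW15}.

For a number $\rho$ define, in the real and complex cases respectively,
\begin{align}
\Gamma(\rho)&=(\E U_0^4-3)^2\rho^4,\\
\Gamma(\rho)&=6\alpha^2|\rho|^4+2|\beta|^2\Re(\rho^4),
\end{align}
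where $\alpha=\E|U_0|^4-2$ and $\beta=\E U_0^4$. PAM has negative kurtosis. Square QAM and 4-PSK have $|\beta|=|\alpha|\neq0$, and the larger PSK constellations have $\alpha=-1$ and $\beta=0$. Thus $\Gamma(\rho)>0$ for all $\rho\neq0$.

\begin{theorem}\label{thm-sl}
For every standard constellation and fixed taps $h_0,\ldots,h_\nu$, not all zero,
\begin{equation}\label{slgap}
\SL-\mathcal I=\frac{\gamma^4}{48}\sum_{k\neq0}\Gamma(r_k)+O(\gamma^{9/2})\qquad(\gamma\to0).
\end{equation}
If at least two taps are nonzero, then~\eqref{slc} is false for all sufficiently small $\gamma>0$.
\end{theorem}
\begin{IEEEproof}
Take $\gamma$ so small that $\gamma S\leq1$. On a block of $n$ symbols we may replace the convolution by a circular one, $Y=\Hm U+N$, where $\Hm$ includes the factor $\sqrt\gamma$. This affects only $\nu$ outputs, and so changes the mutual information by $O(1)$. Identify a complex number $u$ with $\sqrt2(\Re u,\Im u)$, so that proper variables of unit power are white. For the whitened output $Z=(\I+\Hm\Hm^\dag)^{-1/2}Y$,
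\begin{equation}\label{ID}
I(U;Y)=\tfrac d2\log\det(\I+\Hm\Hm^\dag)-D(Z).
\end{equation}

We first put $Z$ in the form~\eqref{frame}. Let $\B=(\I+\Hm\Hm^\dag)^{-1/2}\Hm$, so that $\B\B^\dag\preceq\I/2$. Then $Z$ has the law of $\sqrt2\,\B X+N'$, where $X_j=(U_j+G_j)/\sqrt2$ and $N'$ is independent normal with covariance $\I-2\B\B^\dag$. The $X_j$ have finite entropy. They also have a spectral gap, as does every bounded vector with added nondegenerate normal noise~\cite{BGMZ18}.

The matrix $\B^\dag\B$ is circulant. Denote its entries by $\rho_k^{(n)}$, with $k$ taken modulo $n$. Each $X_j$ has leverage $2\rho_0^{(n)}$. The vector $N'$ is a mixture of $n$ standard normal sources. Replacing each of them by a normalized sum of $\mu$ copies makes their leverages at most $1/\mu$, and their contribution to $L_5$ at most $dn/\mu^4$. For $\mu$ large enough we thus have
\begin{equation}
\ell=2\rho_0^{(n)},\qquad L_5=O\bigl(n(\rho_0^{(n)})^5\bigr).
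\end{equation}

By symmetry $K_3=K_5=0$. Next,
\begin{equation}
|K_4|^2=n\sum_k\bigl\langle\kappa_4(U_0),\kappa_4(\rho_k^{(n)}U_0)\bigr\rangle=n\sum_k\Gamma(\rho_k^{(n)}).
\end{equation}
The last equality is immediate in the real case. In the complex case, use the coordinates $(u,\bar u)$, which are a unitary transform of the real ones. Since the constellation is invariant under a quarter turn, the only nonzero entries of $\kappa_4(U_0)$ are six entries $\alpha$ and the two entries $\beta$ and $\bar\beta$. Multiplication by $\rho$ scales them by $|\rho|^4$, $\rho^4$ and $\bar\rho^4$ respectively.

Since $\Gamma\geq0$, the term $k=0$ shows that $L_5=O(\ell\,\Sigma_5)$. Theorem~\ref{thm-main} with $q=5$ therefore gives $D(Z)=(1+O(\sqrt\ell))\,|K_4|^2/48$, with a constant that depends only on the constellation, and in particular not on $n$.

Let $\rho_k$ be the Fourier coefficients of $\gamma S/(1+\gamma S)$. They decay exponentially, and $\rho_k^{(n)}=\sum_i\rho_{k+in}$. Dividing~\eqref{ID} by $n$ and letting $n\to\infty$, we obtain
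\begin{equation}\label{rate}
\IG-\mathcal I=\frac{1+O(\sqrt{\rho_0})}{48}\sum_{k\in\mathbb Z}\Gamma(\rho_k).
\end{equation}
By Parseval's identity, $\sum_k|\rho_k-\gamma r_k|^2=O(\gamma^4)$. Hence
\begin{equation}
\IG-\mathcal I=\frac{\gamma^4}{48}\sum_{k\in\mathbb Z}\Gamma(r_k)+O(\gamma^{9/2}).
\end{equation}
Formula~\eqref{rate} also applies to the memoryless channel of SNR $s=\gamma r_0+O(\gamma^2)$, and gives
\begin{equation}
\IG-\SL=\frac{\gamma^4}{48}\,\Gamma(r_0)+O(\gamma^{9/2}).
\end{equation}
Subtracting proves~\eqref{slgap}. If the first and last nonzero taps are $k>0$ positions apart, then $r_k\neq0$, and the leading coefficient is positive.
\end{IEEEproof}

The size of the violation can be read in two ways:
\begin{itemize}
\item In absolute terms it is very small, which may explain why simulations have not revealed it. For BPSK on the dicode channel $h=(1,-1)/\sqrt2$, we get $\SL-\mathcal I\sim\gamma^4/96$. Theorem~\ref{thm-sl} says nothing about~\eqref{slc} at moderate SNR.
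\item Relative to the loss from using a constellation instead of normal inputs, it can be arbitrarily large. As $\gamma\to0$, the ratio $(\IG-\mathcal I)/(\IG-\SL)$ tends to $\sum_k\Gamma(r_k)/\Gamma(r_0)$. For $\nu+1$ equal taps this limit is asymptotic to $2\nu/5$.
\end{itemize}

\end{document}
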